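\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\def\QED{\hfill$\Box$\par\vskip 5pt}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large\bf Convergent Trading Processes for General Market\\[5pt]
Equilibrium Problems with Local Information\\[5pt]
and Set-Valued Prices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule\vspace{10pt}

{\bf Abstract:} We study a market whose equilibrium is defined by a quasi-variational inequality and whose agents know prices and feasible transactions only at the current state. Konnov's convergence theorem for this model requires the prices to be the gradient of a smooth convex function and concerns a subsequence of states. We give a process for which the same conclusion holds for set-valued prices, provided that they admit no money pump. For continuous single-valued prices this condition is also necessary for equilibria to be attainable under all feasible mappings. If the prices are subgradients of a weakly convex function, all the limit points of the whole trajectory are equilibria. In the convex case with a Lipschitz feasible mapping, the process finds an $\varepsilon$-equilibrium in $O(\varepsilon^{-4})$ transactions. No process with local information, even a randomized one, has a dimension-free bound of better order.

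\vspace{10pt}\hrule\vspace{10pt}

{\em MS Classification:} 91B50, 91B55, 49J40, 65K10, 90C60

\section{Introduction}

Quasi-variational inequalities describe equilibria of systems whose admissible actions depend on the current state; see e.g.\ \cite{CP82,Har91}. Their solution methods usually rely on contraction or regularity properties, or on auxiliary problems of the same type; see \cite{NS11,JSS25,JSS26}. Further restrictions arise when a method is meant to describe the evolution of the system itself. Each new state must then be admissible from the preceding one, a step may be irreversible, and nothing can be observed at states that have not been visited.

Konnov \cite{Kon20} proposed a general market model of this kind, in which the agents obtain their prices from linear programs. These prices are set-valued, and convergence was established for them only with fixed transaction sets. For moving sets, the linear programs were regularized, which makes the prices the gradient of a smooth convex function. The main result \cite[Theorem 3]{Kon20} states that each stage of a parametric conditional gradient method is then finite and that the limit points of its restart states are equilibria of the regularized market. It gives no rate and makes no assertion about the other states.

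In this paper we construct another process for this model and strengthen that theorem in three respects.

First, we remove single-valuedness, convexity and the existence of a potential. We only exclude money pumps, that is, paths along which the market earns profit forever at a rate bounded away from zero (Theorem \ref{t1}). For continuous single-valued prices this is the exact condition: when it fails, there is a Lipschitz feasible mapping under which no process can approach an equilibrium from certain initial states (Theorem \ref{t3}).

Second, for a class containing both the original and the regularized markets of \cite{Kon20}, the whole trajectory approaches the equilibrium set (Theorem \ref{t1}).

Third, we determine the complexity of the convex case with Lipschitz moving sets. It is of order $\varepsilon^{-4}$ (Theorems \ref{t2} and \ref{t4}), whereas the classical order for fixed sets is $\varepsilon^{-2}$ \cite{NY83}.

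The process builds on the online choice of directions due to Cutkosky, Mehta and Orabona \cite{CMO23}.

The paper is arranged as follows. Section \ref{s2} collects auxiliary facts. Section \ref{s3} describes the market and our assumptions. Section \ref{s4} shows how a planned transaction is turned into a feasible one. Section \ref{s5} presents the process and proves its convergence, and Section \ref{s6} shows in what sense these results are best possible. Section \ref{s7} compares them with earlier work, and Section \ref{s8} concludes.

\section{Basic preliminaries}\label{s2}

Throughout, $X\subset\mathbb{R}^l$ is a nonempty convex compact set, $R\ge1$ bounds its diameter, all norms are Euclidean, and $\Pi(A)$ is the family of nonempty subsets of $A$.

\begin{definition}{\em
A mapping $T:X\to\Pi(\mathbb{R}^l)$ is

(a) {\em upper semicontinuous (u.s.c.)} if $\{x\mid T(x)\subseteq U\}$ is open in $X$ for every open $U$;

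(b) {\em lower semicontinuous (l.s.c.)} if $\dist(y,T(x'))\to0$ as $x'\to x$, for all $x\in X$ and $y\in T(x)$;

(c) {\em $L$-Lipschitz} if $\dist(y,T(x'))\le L\|x-x'\|$ for all $x,x'\in X$ and $y\in T(x)$.}
\end{definition}

Given $D:X\to\Pi(X)$ and $P:X\to\Pi(\mathbb{R}^l)$, the {\em quasi-variational inequality} (QVI) asks for a point $\bar x\in D(\bar x)$ such that
\begin{equation}\label{qvi}
\exists\,\bar p\in P(\bar x),\quad \langle\bar p,y-\bar x\rangle\ge0\quad\forall y\in D(\bar x).
\end{equation}
We denote its solution set by $X^*$ and put $S(x)=D(x)-x$. As in \cite{Kon20a}, a sequence with $x^{(k+1)}\in D(x^{(k)})$ for all $k$ is a {\em feasible trajectory}.

We will need the standard estimate for the conditional gradient method; see \cite[Theorem 1]{Jag13}.

\begin{proposition}\label{p1}
Let $S$ be a convex compact set of diameter at most $R$, let $F(d)=\frac12\|z-d\|^2$, and let $d_0\in S$. Suppose that $v_i$ maximizes $\langle z-d_i,\cdot\rangle$ on $S$ and that $d_{i+1}$ minimizes $F$ on $[d_i,v_i]$. Then $F(d_i)-\min_SF\le2R^2/(i+2)$ for $i\ge1$.
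\end{proposition}

\section{A market equilibrium model with set-valued prices}\label{s3}

We recall the model of \cite{Kon20}. There are $m$ agents and $n$ commodities. A state $x=(x^1,\dots,x^m)$ lists the net sales $x^i\in\mathbb{R}^n$ of the agents. At this state agent $i$ has a price set $P_i(x)\subset\mathbb{R}^n_+$ and a transaction set $Y_i(x)$. The latter is contained in a convex compact set $\tilde Y_i$, which may be unknown. An equilibrium is a solution of QVI (\ref{qvi}) with
$$
X=\Big\{x\in\prod_i\tilde Y_i\ \Big|\ \sum_ix^i=0\Big\},\quad
D(x)=X\cap\prod_iY_i(x),\quad P(x)=\prod_iP_i(x).
$$
The profit of the market from the transaction $x\to y$ at prices $p$ is $\langle p,x-y\rangle$. The product structure will play no role, and we use the following assumptions.

\medskip
{\bf (A1)} {\em The mapping $D$ is l.s.c., its values are convex and compact, and $x\in D(x)$ for all $x\in X$.}

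{\bf (A2)} {\em The mapping $P$ is u.s.c., and its values are convex compact subsets of the unit ball.}
\medskip

An u.s.c.\ mapping with compact values is bounded on $X$, so the unit ball only fixes the monetary unit. Set
$$
h(x,u)=\min_{p\in P(x)}\langle p,u\rangle .
$$
Under {\bf (A2)} the graph of $P$ is compact. Hence $h$ is lower semicontinuous in $(x,u)$. It is also $1$-Lipschitz in $u$.

\begin{definition}{\em
A {\em money pump} is a Lipschitz curve $\gamma:[0,\infty)\to X$ such that, for some $c>0$, we have $h(\gamma(t),\gamma'(t))\le-c$ for almost all $t$.}
\end{definition}

{\bf (A3)} {\em There is no money pump.}
\medskip

This is a variant of Ville's no-cycle axiom from consumer theory; see \cite{HR79}. We will also consider prices that are subgradients of a weakly convex function.

\medskip
{\bf (B)} {\em There are a function $\mu:X\to\mathbb{R}$ and a number $\kappa\ge0$ such that}
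$$
\mu(y)\ge\mu(x)+\langle p,y-x\rangle-\kappa\|y-x\|^2\quad\forall x,y\in X,\ \forall p\in P(x).
$$

\begin{proposition}\label{p2}
Let {\bf (A2)} hold.

(a) Suppose that $\mu:X\to\mathbb{R}$ is Lipschitz and that, for every Lipschitz curve $\gamma$ in $X$ and almost all $t$,
\begin{equation}\label{chain}
(\mu\circ\gamma)'(t)=\langle p,\gamma'(t)\rangle\quad\forall p\in P(\gamma(t)).
\end{equation}
Then {\bf (A3)} holds.

(b) Under {\bf (B)}, the function $\mu$ is $(1+\kappa R)$-Lipschitz and satisfies (\ref{chain}). Thus {\bf (B)} implies {\bf (A3)}.
\end{proposition}
{\bf Proof.} Along a money pump, (\ref{chain}) would give $\mu(\gamma(t))\le\mu(\gamma(0))-ct$, although $\mu$ is bounded. This proves (a).

Under {\bf (B)} we have $\mu(x)-\mu(y)\le(1+\kappa R)\|x-y\|$. If $\gamma$ and $\mu\circ\gamma$ are differentiable at $t$ and $p\in P(\gamma(t))$, then
$$
\mu(\gamma(t+\tau))-\mu(\gamma(t))\ge\tau\langle p,\gamma'(t)\rangle+o(|\tau|).
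$$
Taking both signs of $\tau$ gives (\ref{chain}). \QED

Property (\ref{chain}) is the chain rule of conservative fields \cite{BP21}. It holds for gradients of arbitrary $C^1$ functions and, by (b), for differences of two convex subdifferentials. It also holds for the Clarke subdifferential of any locally Lipschitz semialgebraic function \cite[Theorem 5.8]{DDKL20}. Moreover, {\bf (A3)} is preserved when $P$ is multiplied by a continuous function $X\to[0,1]$, so it does not require a potential.

In \cite{Kon20}, $P_i(x)$ is the solution set of the problem
\begin{equation}\label{price}
\max_{p^i\in V_i}\ \big\{\langle p^i,x^i\rangle-0.5\beta_i\|p^i-\bar v^i\|^2\big\},
\end{equation}
where $V_i$ is a nonempty polytope in the standard simplex and $\bar v^i$ is a reference price. For any $\beta_i\ge0$, the mapping $P$ is the subdifferential of the sum of the optimal values, which is a convex function of $x$. After division by $\sqrt m$, it satisfies {\bf (A2)} and {\bf (B)} with $\kappa=0$. The hypotheses of \cite[Theorem 3]{Kon20} include {\bf (A1)} and $\beta_i>0$ for all $i$. The original market has $\beta_i=0$.

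\section{Implementation issues}\label{s4}

Our process keeps a {\em plan} $z\in\mathbb{R}^l$, that is, a desired direction of trade, which may be infeasible. Given a state $x$ and a tolerance $\delta>0$, we call $(d,e)$ a {\em $\delta$-realization} of $z$ at $x$ if
\begin{equation}\label{real}
d\in S(x),\quad\|e\|\le1,\quad
\langle e,z-u\rangle\ge\|z-d\|-\delta\quad\forall u\in S(x).
\end{equation}
For instance, one may take the projection $d$ of $z$ onto $S(x)$ and $e=(z-d)/\|z-d\|$, with $e=0$ if $z=d$.

Linear problems over the current set $D(x)$, which are the auxiliary problems of the conditional gradient method in \cite{Kon20}, also suffice. Following Gilbert \cite{Gil66}, start with $d=0$ and repeat these operations. If $\|z-d\|\le\delta$, return $(d,0)$. Otherwise put $e=(z-d)/\|z-d\|$ and find a maximizer $v$ of $\langle e,\cdot\rangle$ on $S(x)$. If $\langle e,v-d\rangle\le\delta$, return $(d,e)$. Otherwise replace $d$ by the point of $[d,v]$ nearest to $z$.

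\begin{proposition}\label{p3}
Under {\bf (A1)}, this procedure returns a $\delta$-realization after at most $4R^2\delta^{-2}+2$ linear problems.
\end{proposition}
{\bf Proof.} The first exit clearly gives (\ref{real}). At the second one, for $u\in S(x)$,
$$
\langle e,z-u\rangle\ge\langle e,z-v\rangle=\|z-d\|-\langle e,v-d\rangle\ge\|z-d\|-\delta .
$$
If $d$ is replaced, then $\delta<R$ and $\langle z-d,v-d\rangle>\delta^2$. Comparison with the point $d+\delta^2R^{-2}(v-d)$ shows that $F(d)=\frac12\|z-d\|^2$ decreases by at least $\delta^4/(2R^2)$. By Proposition \ref{p1}, $F$ is within $\delta^2$ of its minimum after $\lceil2R^2\delta^{-2}\rceil$ replacements. At most $2R^2\delta^{-2}$ further replacements are possible. \QED

\section{Convergence of the dynamic process}\label{s5}

When prices are set-valued, one quotation need not reveal a direction that remains profitable after an arbitrarily short step. We therefore let the plan accumulate the quotations over a {\em round} of small transactions. Rounds with the same tolerance form a {\em stage}. This leads to the following trade plan method.

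\medskip
\noindent{\bf Method (TPM).}\\
{\em Initialization:} Take $x^{(0)}\in X$ and $p^{(0)}\in P(x^{(0)})$. Set $s=1$, $r=1$.

{\em Step 0 (New round):} Set $z^{(0)}=0$ and
$$
\delta=\delta_s=2^{-s},\quad N=\max\{\delta^{-2},r\},\quad\theta=\delta/N,\quad\alpha=1/(\delta N).
$$

{\em Step 1:} For $k=0,\dots,N-1$ perform the following iteration. Find a $\delta$-realization $(d^{(k)},e^{(k)})$ of $z^{(k)}$ at $x^{(k)}$. If
\begin{equation}\label{test}
\langle p^{(k)},z^{(k)}\rangle+\|z^{(k)}-d^{(k)}\|\le-\delta,
\end{equation}
make a {\em move}: set $x^{(k+1)}=x^{(k)}+\theta d^{(k)}$ and receive any $p^{(k+1)}\in P(x^{(k+1)})$. Otherwise set $x^{(k+1)}=x^{(k)}$ and $p^{(k+1)}=p^{(k)}$. In both cases set
$$
\psi_k=\langle p^{(k+1)},z^{(k)}\rangle+\|z^{(k)}-d^{(k)}\|,\qquad
z^{(k+1)}=z^{(k)}-\alpha(p^{(k+1)}+e^{(k)}).
$$

{\em Step 2:} Put $\Psi=N^{-1}\sum_{k=0}^{N-1}\psi_k$. If $\Psi\le-2\delta$, set $r=r+1$. Otherwise set $w^{(s)}=x^{(N)}$, $s=s+1$, $r=1$ {\em (Restart)}. In both cases take $x^{(N)},p^{(N)}$ as the new $x^{(0)},p^{(0)}$ and go to Step 0.
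\medskip

The method uses neither the set $X$ nor function values. Its only a priori information is the price scale in {\bf (A2)}, which is known for rule (\ref{price}). By {\bf (A1)}, the states of all the rounds form a feasible trajectory. Every move is profitable at the current prices, since (\ref{test}) gives $\langle p^{(k)},d^{(k)}\rangle\le-\delta$. Within a round,
\begin{equation}\label{small}
\|x^{(k)}-x^{(j)}\|\le R\delta,\qquad
\sum_{k=0}^{N-1}\|z^{(k+1)}-z^{(k)}\|\le2/\delta .
\end{equation}

We begin with two estimates for one round.

\begin{proposition}\label{p4}
Let {\bf (A1)} and {\bf (A2)} hold. Then in each round, for every $u\in\mathbb{R}^l$,
\begin{equation}\label{regret}
\Psi\le\frac1N\sum_{k=0}^{N-1}\Big[\langle p^{(k+1)},u\rangle+\dist(u,S(x^{(k)}))\Big]+\Big(3+\frac{\|u\|^2}{2}\Big)\delta .
\end{equation}
If {\bf (B)} also holds, then
\begin{equation}\label{descent}
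\mu(x^{(N)})-\mu(x^{(0)})\le\delta\,(\Psi+\delta+\kappa R^2\delta^3).
\end{equation}
\end{proposition}
{\bf Proof.} Put $g^{(k)}=p^{(k+1)}+e^{(k)}$. Since $\|g^{(k)}\|\le2$,
$$
\|z^{(k+1)}-u\|^2\le\|z^{(k)}-u\|^2-2\alpha\langle g^{(k)},z^{(k)}-u\rangle+4\alpha^2 .
$$
Summing and using $\alpha N=1/\delta$ and $\alpha\le\delta$, we obtain
$$
\frac1N\sum_k\langle g^{(k)},z^{(k)}-u\rangle\le\frac{\delta\|u\|^2}{2}+2\delta .
$$
On the other hand, (\ref{real}), applied to the projection of $u$ onto $S(x^{(k)})$, gives
$$
\langle g^{(k)},z^{(k)}-u\rangle\ge\psi_k-\delta-\langle p^{(k+1)},u\rangle-\dist(u,S(x^{(k)})).
$$
These two relations yield (\ref{regret}).

Under {\bf (B)}, every iteration satisfies
$$
\mu(x^{(k+1)})-\mu(x^{(k)})\le\theta(\psi_k+\delta)+\kappa R^2\theta^2 .
$$
For a move this follows from {\bf (B)} at the point $x^{(k+1)}$ and from $\langle p^{(k+1)},d^{(k)}\rangle\le\psi_k$. Without a move, the left side is zero and $\psi_k>-\delta$. Summation gives (\ref{descent}), because $N\theta=\delta$ and $N\theta^2\le\delta^4$. \QED

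Next we prove that every stage ends. The directions $d^{(k)}$ may oscillate, since $D$ is only l.s.c., and so may the prices. The plans, however, have locally bounded variation, and this allows passage to the limit.

\begin{proposition}\label{p5}
Under {\bf (A1)}--{\bf (A3)}, each stage has finitely many rounds.
\end{proposition}
{\bf Proof.} Suppose that some stage is infinite. In it $\delta$ is fixed, every round has $\Psi\le-2\delta$, and $\theta\to0$ because $r\to\infty$.

Let a round contain $M$ moves. By (\ref{small}), $\psi_k\ge-\|z^{(k)}\|\ge-2/\delta$ for a move, and $\psi_k>-\delta$ for the other iterations. Thus $-2\delta\ge-\delta-2M/(\delta N)$, that is,
\begin{equation}\label{dur}
M\theta\ge\delta^3/2 .
\end{equation}
Assign consecutive half-open time intervals to the moves of the stage, each with length equal to the corresponding $\theta$. By (\ref{dur}) they cover $[0,\infty)$. On the interval of a move, let $\gamma_0(t)$ travel from $x^{(k)}$ to $x^{(k+1)}$ with velocity $d^{(k)}$, and put $\chi_0(t)=x^{(k)}$ and $\zeta_0(t)=z^{(k)}$. Then $\gamma_0$ is $R$-Lipschitz and $\chi_0(t)-\gamma_0(t)\to0$ as $t\to\infty$. By (\ref{test}),
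\begin{equation}\label{ae}
h(\chi_0,\zeta_0)+\|\zeta_0-\gamma_0'\|\le-\delta\quad\mbox{almost everywhere.}
\end{equation}

We have $\|\zeta_0\|\le2/\delta$. One round, including the return of the plan to zero, contributes at most $4/\delta$ to the variation of $\zeta_0$. By (\ref{dur}), a time interval of length $T$ meets at most $2T\delta^{-3}+2$ rounds. Hence the shifts $\zeta_j(t)=\zeta_0(t+j)$, $j=1,2,\dots$, have uniformly bounded variation on each bounded interval.

Define $\gamma_j$ and $\chi_j$ in the same way. The Arzel\`a--Ascoli theorem, Helly's selection theorem and a diagonal argument give a subsequence along which $\gamma_j\to\gamma$ locally uniformly and $\zeta_j\to\zeta$ pointwise. Here $\gamma$ is a Lipschitz curve in $X$, and also $\chi_j\to\gamma$. For $0\le a<b$, relation (\ref{ae}) implies
$$
\int_a^bh(\chi_j,\zeta_j)\,dt+\Big\|\int_a^b\zeta_j\,dt-\gamma_j(b)+\gamma_j(a)\Big\|\le-\delta(b-a).
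$$
The integrands are uniformly bounded and $h$ is lower semicontinuous. By Fatou's lemma and dominated convergence,
$$
\int_a^bh(\gamma,\zeta)\,dt+\Big\|\int_a^b(\zeta-\gamma')\,dt\Big\|\le-\delta(b-a).
$$
Lebesgue's differentiation theorem now gives
$$
h(\gamma,\gamma')\le h(\gamma,\zeta)+\|\zeta-\gamma'\|\le-\delta
$$
almost everywhere. So $\gamma$ is a money pump, contrary to {\bf (A3)}. \QED

We can now establish the main convergence result.

\begin{theorem}\label{t1}
Let {\bf (A1)}--{\bf (A3)} hold. Then, for any initial state and any choice of the quoted prices in (TPM):

(i) Each stage is finite.

(ii) The sequence $\{w^{(s)}\}$ has limit points, and all of them solve QVI (\ref{qvi}).

(iii) If {\bf (B)} holds, all the limit points of the whole trajectory solve QVI (\ref{qvi}).
\end{theorem}
{\bf Proof.} Part (i) is Proposition \ref{p5}. It implies that $\delta\to0$ along the rounds. Limit points exist since $X$ is compact.

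Fix $\bar x\in X\setminus X^*$. Then
$$
\max_{p\in P(\bar x)}\ \min_{u\in S(\bar x)}\langle p,u\rangle<0 .
$$
By the minimax theorem there are $u\in S(\bar x)$ and $c>0$ with $\langle p,u\rangle\le-3c$ for all $p\in P(\bar x)$. By the semicontinuity of $P$ and $D$, there is $\varrho>0$ such that
$$
\langle p,u\rangle\le-2c,\quad\dist(u,S(x))\le c
\quad\mbox{whenever }\|x-\bar x\|\le\varrho,\ p\in P(x).
$$
Let $U$ be the closed ball with center $\bar x$ and radius $\varrho/2$. By (\ref{small}) and (\ref{regret}), every sufficiently late round having a state in $U$ satisfies
\begin{equation}\label{near}
\Psi\le-c/2\le-4\delta .
\end{equation}
Such a round does not end a stage. Hence $w^{(s)}\notin U$ for large $s$, which proves (ii).

Now let {\bf (B)} hold. Number all the rounds consecutively, denote their initial states by $v^{(j)}$, and put $a_j=\mu(v^{(j)})-\mu(v^{(j+1)})$. In late rounds $\kappa R^2\delta^2\le1$, so (\ref{descent}) gives
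$$
a_j\ge-\delta(\Psi+2\delta).
$$
Thus $a_j\ge0$ unless the round ends a stage. If it ends stage $s$, then (\ref{regret}) with $u=0$ gives $\Psi\le3\delta_s$, whence $a_j\ge-5\delta_s^2$. The negative terms are therefore summable. Since $\mu$ is bounded, $\sum_j|a_j|<\infty$.

If $j$ is large and $v^{(j)}\in U$, then (\ref{near}) and (\ref{small}) yield
\begin{equation}\label{len}
a_j\ge\frac{c\delta}{4}\ge\frac{c}{4R}\|v^{(j+1)}-v^{(j)}\| .
\end{equation}
Suppose that $\bar x$ is a limit point of the trajectory. By (\ref{small}) it is a limit point of $\{v^{(j)}\}$. Choose a large $j$ with $\|v^{(j)}-\bar x\|\le\varrho/4$ and $\sum_{i\ge j}|a_i|\le c\varrho/(16R)$. Induction based on (\ref{len}) shows that $v^{(i)}\in U$ for all $i\ge j$. By (\ref{near}) there are no further restarts, which contradicts (i). \QED

For convex $\mu$ we measure accuracy by the gain that one feasible transaction could still bring:
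$$
\Delta(x)=\mu(x)-\min_{y\in D(x)}\mu(y).
$$
If $P=\partial\mu$ for a convex function $\mu$ on $\mathbb{R}^l$, as for rule (\ref{price}), the usual optimality condition shows that $\Delta(x)=0$ exactly when $x\in X^*$. We call $x$ an {\em $\varepsilon$-equilibrium} if $\Delta(x)\le\varepsilon$.

\begin{theorem}\label{t2}
Let {\bf (A1)}, {\bf (A2)} and {\bf (B)} hold with $\kappa=0$, and let $D$ be $L$-Lipschitz. Put $C=5+(L+3)R+R^2/2$. Then $\Delta(w^{(s)})\le C\delta_s$ for all $s$. For each $\varepsilon\in(0,C]$, method (TPM) reaches an $\varepsilon$-equilibrium within
$$
32(R+1)^2(C/\varepsilon)^4
$$
iterations.
\end{theorem}
{\bf Proof.} Consider the last round of stage $s$. Put $w=w^{(s)}$, take $y\in D(w)$, and let $u=y-w$. By (\ref{small}), {\bf (B)} and the $1$-Lipschitz property of $\mu$,
$$
\langle p^{(k+1)},u\rangle\le\langle p^{(k+1)},y-x^{(k+1)}\rangle+R\delta\le\mu(y)-\mu(w)+2R\delta .
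$$
Also $\dist(u,S(x^{(k)}))\le(L+1)R\delta$. Since $\Psi>-2\delta$, estimate (\ref{regret}) gives $\mu(w)-\mu(y)\le C\delta$.

By (\ref{descent}), each other round of the stage decreases $\mu$ by at least $\delta^2$. The values of $\mu$ differ by at most $R$. So the stage has at most $(R+1)\delta^{-2}$ rounds, each with $N\le(R+1)\delta^{-2}$. Stages $1,\dots,s$ thus take at most $2(R+1)^2\delta_s^{-4}$ iterations. The first $s$ with $C\delta_s\le\varepsilon$ has $\delta_s\ge\varepsilon/(2C)$, and the bound follows. \QED

\section{Limitations of dynamic processes}\label{s6}

This section concerns arbitrary processes for QVI (\ref{qvi}). Every such QVI satisfying {\bf (A1)} and {\bf (A2)} describes a market with two agents. Indeed, take $x^1=x$, $x^2=-x$, $Y_1=D(x)$, $Y_2=-X$, $P_1=P(x)+\mathbf{1}$ and $P_2=\{\mathbf{1}\}$, where $\mathbf{1}$ is the vector of ones.

We first show that {\bf (A3)} cannot be weakened for single-valued prices.

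\begin{theorem}\label{t3}
Let $P(x)=\{p(x)\}$, where $p$ is continuous and $\|p(x)\|\le1$. The following statements are equivalent.

(a) Condition {\bf (A3)} holds.

(b) Assertions (i) and (ii) of Theorem \ref{t1} hold for every $D$ satisfying {\bf (A1)} and every initial state.

(c) For every Lipschitz $D$ satisfying {\bf (A1)} and every initial state, some feasible trajectory has a limit point in $X^*$.
\end{theorem}
{\bf Proof.} Theorem \ref{t1} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Suppose that $\gamma$ is a money pump with rate $c$ and Lipschitz constant $\Lambda$; note that $c\le\Lambda$. We construct a mapping $D$ that violates (c).

{\em A closed polygon.} Call an oriented segment $[a,b]\subseteq X$ {\em profitable} if $\langle p(x),b-a\rangle<0$ for all $x\in[a,b]$. Choose $\tau_0>0$ so that $\|p(x)-p(x')\|\le c/(2\Lambda)$ whenever $\|x-x'\|\le3\Lambda\tau_0$. Let $a=\gamma(t)$, $b\in X$ and $\|b-\gamma(t+\tau_0)\|\le c\tau_0/4$. Every $x\in[a,b]$ is within $3\Lambda\tau_0$ of each point of $\gamma([t,t+\tau_0])$. Hence
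$$
\langle p(x),b-a\rangle\le\int_t^{t+\tau_0}\langle p(x),\gamma'(t')\rangle\,dt'+c\tau_0/4\le-c\tau_0/4,
$$
so $[a,b]$ is profitable. By compactness, $\|\gamma(i\tau_0)-\gamma(j\tau_0)\|\le c\tau_0/4$ for some integers $i<j$. Thus $\gamma(i\tau_0),\dots,\gamma((j-1)\tau_0),\gamma(i\tau_0)$ is a closed polygon with profitable edges.

{\em A simple smooth curve.} Subdivide the edges so that any two either coincide as sets or meet only at endpoints. The resulting directed graph contains a simple cycle. No segment is profitable in both directions, so this cycle is a simple closed polygon.

Round each corner smoothly inside a small triangle spanned by pieces of its two edges, using tangents that are nonzero nonnegative combinations of the two edge directions. Both directions are profitable near the corner, and $X$ is convex. We obtain a simple closed $C^\infty$ curve $\Gamma\subseteq X$ whose periodic arc length parametrization $g$ satisfies $\langle p(g(t)),g'(t)\rangle\le-c'$ for some $c'>0$.

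{\em A trapping set.} Put $H=\max\|g''\|$ and $\varrho=H\tau^2$, where $\tau>0$ is small. By the tubular neighborhood theorem, the nearest point $g(t)$ of $\Gamma$ is unique and depends smoothly on $x$ for $\dist(x,\Gamma)<3\varrho$. For these $x$ set
$$
v(x)=\min\{1,\max\{0,2-\dist(x,\Gamma)/\varrho\}\}\,(g(t+\tau)-x),
$$
and set $v(x)=0$ elsewhere. The mapping $D(x)=[x,x+v(x)]$ is Lipschitz and satisfies {\bf (A1)}.

Let $W=\{x\in X\mid\dist(x,\Gamma)\le\varrho\}$. For $x\in W$ we have $D(x)=[x,g(t+\tau)]$. For $\lambda\in[0,1]$, the error bound for linear interpolation gives
$$
\|(1-\lambda)x+\lambda g(t+\tau)-g(t+\lambda\tau)\|
\le(1-\lambda)\varrho+\lambda(1-\lambda)H\tau^2/2\le\varrho .
$$
So no feasible trajectory leaves $W$. Also, uniformly in $x\in W$ as $\tau\to0$,
$$
\langle p(x),g(t+\tau)-x\rangle=\tau\big(\langle p(g(t)),g'(t)\rangle+o(1)\big).
$$
For small $\tau$ this is negative. The compact set $W$ then contains no equilibrium, and (c) fails. \QED

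In particular, strong monotonicity cannot replace {\bf (A3)}. On the unit disk, the strongly monotone mapping $p(x)=\frac12(x_1+x_2,\,x_2-x_1)$ has the money pump $(\cos t,\sin t)$.

Next, Theorem \ref{t1}(iii) cannot be improved to convergence to one equilibrium. Let
$$
X=\{(\zeta,t)\in\mathbb{C}\times[0,1]\mid|\zeta|\le1\},\qquad
F(\zeta)=\frac{\exp(\pi\mathrm{i}/3)\,\zeta}{\max\{|\zeta|,1/2\}} .
$$
Take $\mu(\zeta,t)=t$, $P=\{\nabla\mu\}$, and let $D(\zeta,t)$ be the segment from $(\zeta,t)$ to $(F(\zeta),t/2)$. The equilibria are the points with $t=0$. A feasible trajectory from $(1,1)$ has the form
$$
\zeta_{k+1}=\zeta_k+\lambda_k(F(\zeta_k)-\zeta_k),\quad t_{k+1}=(1-\lambda_k/2)t_k,\quad\lambda_k\in[0,1].
$$
If $|\zeta|\ge1/2$, the component of $F(\zeta)$ along $\zeta$ equals $1/2$ and $F(\zeta)\ne\zeta$. Hence $|\zeta_k|\ge1/2$ for all $k$. Now $t_k\to0$ forces $\sum\lambda_k=\infty$. If $\zeta_k$ converged, $F(\zeta_k)-\zeta_k$ would have a nonzero limit, and $\zeta_k$ would be unbounded. So no such trajectory converges to an equilibrium.

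Finally, we prove that the exponent in Theorem \ref{t2} is optimal. We allow more information than (TPM) uses. A {\em local process} knows $X$ and $x^{(0)}$. It chooses any $x^{(k+1)}\in D(x^{(k)})$ as a measurable function of a random seed and of the data
$$
\mu(x^{(j)}),\quad\partial\mu(x^{(j)}),\quad D(x^{(j)}),\qquad j\le k .
$$

\begin{theorem}\label{t4}
For each integer $q\ge200$ there are a convex compact set $X$ of diameter at most $4$, in a space of dimension $O(q^{24})$, and a point $x^{(0)}\in X$ with the following property. For every local process there are a convex piecewise linear $1$-Lipschitz function $\mu$ and a $7$-Lipschitz mapping $D$ satisfying {\bf (A1)} such that, with probability at least $1/2$,
$$
\Delta(x^{(k)})\ge\frac1{80q}\quad\mbox{for all }k\le q^4/2 .
$$
\end{theorem}
{\bf Proof.} We hide $q^2$ blocks of $q^2$ coordinates, which can be discovered only one at a time. Passing a block imposes a permanent charge on its coordinates, which cancels the benefit of knowing them. The next undiscovered blocks always offer a gain of order $1/q$.

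{\em Step 1: The instances.} Put
$$
\sigma=1/q,\quad K=q^4,\quad\eta=\sigma^6/2,\quad J=K+8K^3\eta^{-2}.
$$
Split $\{1,\dots,K\}$ into consecutive blocks $I_1,\dots,I_{q^2}$ of size $q^2$. Let $x^{(0)}=0$ and
$$
X=\{x=(\xi,\rho,\omega)\mid\xi\in\mathbb{R}^J_+,\ \|\xi\|\le2,\ \rho\in[0,\sigma]^{q^2},\ \omega\in[0,2]\}.
$$
Its diameter is at most $\sqrt{8+1+4}<4$.

Given an injection $\pi:\{1,\dots,K\}\to\{1,\dots,J\}$, write $\xi_{[i]}=\xi_{\pi(i)}$ and
$$
a_b(\xi)=\sigma^2\sum_{i\in I_b}\xi_{[i]},\quad\mbox{so that }0\le a_b(\xi)\le2\sigma\mbox{ on }X .
$$
For $i\in I_b$, with the convention $\rho_{q^2+1}=0$, define
$$
f_i(x)=\frac1{50}\Big(\omega-\sum_{c<b}a_c(\xi)\Big)-\xi_{[i]}-\rho_{b+1}-2\sigma\sum_{c>b}\rho_c-b\sigma^2-2i\eta .
$$
Set $\mu=\frac14\max_if_i$. Since $\|\nabla f_i\|^2\le2/50^2+1+9<16$, the function $\mu$ is $1$-Lipschitz.

Let $\varphi(t)=\min\{\sigma^2,\max\{0,2t-\sigma^2\}\}$. It vanishes for $t\le\eta$ and equals $\sigma^2$ for $t\ge\sigma^2$. Define $\Phi(\xi)\in\mathbb{R}^J$ and $G(\xi)\in[0,\sigma]^{q^2}$ by
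$$
\Phi(\xi)_{[i]}=\varphi(\xi_{[i]}),\qquad G_b(\xi)=\sigma\sum_{i\in I_b}\varphi(\xi_{[i]}),
$$
the other coordinates of $\Phi$ being zero. Both mappings are $2$-Lipschitz, and $\|\Phi(\xi)\|\le1$. For $v\in V=\{v\in\mathbb{R}^J_+\mid\|v\|\le1\}$ put
$$
y(x,v)=\big(\Phi(\xi)+v,\ G(\xi),\ \langle\Phi(\xi),\Phi(\xi)+v\rangle\big)\in X .
$$
This point is affine in $v$, and its three components have Lipschitz constants $2$, $2$ and $6$ in $x$. Therefore
$$
D(x)=\{(1-t)x+t\,y(x,v)\mid t\in[0,1],\ v\in V\}
$$
is $7$-Lipschitz and satisfies {\bf (A1)}.

{\em Step 2: Undiscovered coordinates are small.} For $1\le\nu\le K$, define {\em instance $\nu$} by keeping only $f_1,\dots,f_\nu$ and replacing $\varphi(\xi_{[i]})$ by $0$ for $i>\nu$. It depends only on $\pi(1),\dots,\pi(\nu)$. Run the process on all these instances with the same seed. Let $E$ be the event that, for all $\nu$, all $k\le K/2$ and all $i>\nu$, the $k$-th state of the run on instance $\nu$ has $\xi_{[i]}\le\eta$.

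Choose $\pi$ uniformly at random, independently of the seed. The seed and $\pi(1),\dots,\pi(\nu)$ determine the run on instance $\nu$. Each of its states has at most $4\eta^{-2}$ coordinates of $\xi$ above $\eta$. For $i>\nu$, the index $\pi(i)$ is conditionally uniform on $J-\nu$ values. Thus $E$ fails with probability at most $4K^3\eta^{-2}/(J-K)=1/2$. By averaging, we can fix $\pi$ so that $E$ has probability at least $1/2$ over the seed. From now on $E$ holds, $k\le K/2$, and $x^{(k)}$ is the run on the full instance.

Let $\nu_k$ be the largest index that attains $\max_if_i$ at one of the states $x^{(0)},\dots,x^{(k)}$. Then $\nu_0=1$; put $\nu_{-1}=0$. We claim that
\begin{equation}\label{hid}
\xi^{(k)}_{[i]}\le\eta\quad\mbox{for }i>\nu_{k-1}.
\end{equation}
This is clear for $k=0$. Suppose that it holds up to $k$. At each of $x^{(0)},\dots,x^{(k)}$, instance $\nu_k$ has the same feasible set as the full instance, and the two objective functions agree in a neighborhood. So the two runs coincide up to and including $x^{(k+1)}$, and $E$ gives (\ref{hid}) for $k+1$.

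The vector $\rho^{(k)}$ is a convex combination of $0,G(\xi^{(0)}),\dots,G(\xi^{(k-1)})$. Hence
\begin{equation}\label{rho}
\rho^{(k)}_c=0\quad\mbox{if }\min I_c>\nu_{k-1}.
\end{equation}
For $i>i_0=\nu_{k-1}+1$, relations (\ref{hid}) and (\ref{rho}) give $f_{i_0}(x^{(k)})-f_i(x^{(k)})\ge-\eta+2\eta>0$. Therefore $\nu_k\le\nu_{k-1}+1$, and $\nu_k\le k+1$. Let $b_k$ be the number of the block containing $\nu_k$. Then $b_k\le q^2/2+2$, so $b_k+50\le q^2$.

{\em Step 3: Passed blocks remain charged.} We show by induction that
\begin{equation}\label{lock}
\xi^{(k)}_{[i]}\ge\sigma^2\quad\mbox{for }i\in I_c,\ c<b_k .
\end{equation}
Once an inequality $\xi_{[i]}\ge\sigma^2$ holds at $x$, it holds on all of $D(x)$. So we need only consider a step with $b_{k-1}=b$ and $b_k=b+1$. Then $\nu_{k-1}=\max I_b$, and the index $\nu_k=\min I_{b+1}$ attains the maximum at $x^{(k)}$. By (\ref{rho}), for $i\in I_b$,
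$$
0\le f_{\nu_k}(x^{(k)})-f_i(x^{(k)})\le\xi^{(k)}_{[i]}-\sigma^2 .
$$
This proves (\ref{lock}).

Now let $b=b_k$. By (\ref{lock}) and (\ref{hid}), the coordinates of $\Phi(\xi^{(k)})$ equal $\sigma^2$ in the blocks before $b$ and vanish in those after $b$. Thus every point $(\xi',\rho',\omega')=y(x^{(k)},v)$ satisfies
\begin{equation}\label{charge}
\rho'_c=\sigma\ \mbox{ for }c<b,\qquad
\sum_{c<b}a_c(\xi')\le\omega'\le\sum_{c\le b}a_c(\xi').
\end{equation}

{\em Step 4: The value at the current state.} Put $Q_b(x)=\omega-\sum_{c\le b}a_c(\xi)$. We claim that
$$
Q_{b_k}(x^{(k)})\ge-2\sigma-b_k\eta .
$$
This holds for $k=0$; suppose that it holds for $k$. By (\ref{charge}), the linear function $Q_{b_k}$ is at least $-2\sigma$ at each point $y(x^{(k)},v)$. Hence $Q_{b_k}(x^{(k+1)})\ge-2\sigma-b_k\eta$. If $b_{k+1}=b_k+1$, the additional term $a_{b_k+1}(\xi^{(k+1)})$ is at most $\eta$ by (\ref{hid}). The claim follows.

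Let $b=b_k$ and $i\in I_{b+1}$. Using (\ref{hid}), (\ref{rho}), $2i\eta\le\sigma^2$ and $(b+1)\eta\le\sigma^2$, we obtain
\begin{equation}\label{low}
4\mu(x^{(k)})\ge f_i(x^{(k)})\ge-b\sigma^2-\sigma/25-3\sigma^2 .
\end{equation}

{\em Step 5: A better feasible point.} Put $v_{[i]}=\sigma/8$ in the blocks $c$ with $\max\{1,b-1\}\le c\le b+50$, and let the other coordinates of $v$ vanish. Then $\|v\|^2\le52/64$, so $y=(\xi',\rho',\omega')=y(x^{(k)},v)$ belongs to $D(x^{(k)})$. The number $a_c(\xi')$ equals $\sigma^2$ for $c\le b-2$, is at most $\sigma^2+\sigma/8$ for $c=b-1,b$, and equals $\sigma/8$ for $b<c\le b+50$.

Let $i\in I_c$. We apply (\ref{charge}) in three cases. If $c\le b-2$, then $\rho'_{c+1}=\sigma$ and
$$
f_i(y)\le(b-c+1)\sigma^2+\sigma/200-\sigma-2(b-c-1)\sigma^2-c\sigma^2 .
$$
If $b-1\le c\le b+50$, then $\xi'_{[i]}\ge\sigma/8$ and
$$
f_i(y)\le2\sigma^2+\sigma/200-\sigma/8-(b-1)\sigma^2 .
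$$
If $c>b+50$, then $\omega'-\sum_{c'<c}a_{c'}(\xi')\le-50\sigma/8$ and
$$
f_i(y)\le-\sigma/8-b\sigma^2 .
$$
In all the cases $f_i(y)\le-b\sigma^2-3\sigma/25+3\sigma^2$. Together with (\ref{low}) and $\sigma\le1/200$, this gives
$$
4\Delta(x^{(k)})\ge2\sigma/25-6\sigma^2\ge\sigma/20,
$$
as required. \QED

Take for $q$ the largest integer below $1/(80\varepsilon)$. Theorems \ref{t2} and \ref{t4} then show that, for fixed $R\ge4$ and $L\ge7$ and unrestricted dimension, reaching an $\varepsilon$-equilibrium takes $\Theta(\varepsilon^{-4})$ transactions in the worst case.

\section{Relationships with some other results}\label{s7}

The closest result is \cite[Theorem 3]{Kon20}, from which we take the model and the use of stages with decreasing tolerances. Under its hypotheses all three assertions of Theorem \ref{t1} apply, and they remain true without regularization of the prices. Our results concern a different method, which may solve several linear problems at one state.

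Konnov's threshold descent method \cite{Kon20a} treats moving sets in metric spaces. It uses utility estimates on the whole set $D(x)$, whose errors must be asymptotically covered by move expenses. It converges to a single point when these expenses suitably dominate the distance. Here there are no move expenses, and only one price vector is observed at each state.

Several of our tools are borrowed. Choosing directions by online gradient steps with periodic resets is the idea of \cite{CMO23}, and the first estimate in the proof of Proposition \ref{p4} is Zinkevich's regret bound \cite{Zin03}. The use of the subgradient at the new point for weakly convex functions appears in \cite{JY26}. Buzaglo and Kornowski \cite{BK26} extended the conversion of \cite{CMO23} to a fixed convex set. The distance penalty for infeasible plans follows \cite{CO18}, and limits of shifted interpolated curves are standard in stochastic approximation \cite{BHS05}. Our additions are the treatment of l.s.c.\ moving sets and the profitability test (\ref{test}), which together with the bounded variation argument makes a potential unnecessary.

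Other QVI methods do not need the condition $x\in D(x)$, but address a different question. The method of \cite{NS11} uses strong monotonicity and a contraction property of projections. The decomposition of \cite{JSS25} solves master QVIs, and the general analysis in \cite{JSS26} rests on calmness conditions; neither is restricted to feasible trajectories. For a fixed set, Hough \cite{Hou26} proved convergence of the conditional gradient method for monotone $C^1$ mappings. The example after Theorem \ref{t3} shows that no feasible process has this property for all Lipschitz moving sets.

Theorem \ref{t4} uses the maximum of shifted linear functions from \cite{NY83} and random hiding in the spirit of \cite{CDHS20}. Li and Pan \cite{LP26} obtained the order $\varepsilon^{-4}$ for stationarity in unconstrained weakly convex minimization. In Theorem \ref{t4} the objective and all the feasible sets are convex, and the extra factor $\varepsilon^{-2}$ comes from the motion of the sets.

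\section{Conclusions}\label{s8}

We constructed a trading process with local information that finds market equilibria for set-valued prices and moving transaction sets whenever there is no money pump. This condition is exact for continuous single-valued prices. For weakly convex potentials the whole trajectory approaches the equilibrium set, and in the convex Lipschitz case the number of transactions has the optimal order.

Some questions remain. We have not proved the necessity of {\bf (A3)} for set-valued prices. The lower bound concerns general convex potentials and feasible mappings in high dimension, so faster processes may exist for box constraints. If plans are realized as in Proposition \ref{p3}, the process solves $O(\varepsilon^{-6})$ linear problems, and we do not claim that this number is optimal.

\end{document}
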